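\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\tR}{\tilde R^2_{N,q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Efficient inference for the spectral coefficient of determination\\ of an MA($q$) fit under finite variance}
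\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral coefficient of determination of Dette and K\"uhnert measures how close a linear process is to an MA($q$) model. We construct an estimator whose asymptotic variance is strictly smaller than theirs and equals the Gaussian efficiency bound. It is asymptotically normal for i.i.d.\ innovations with finite variance, under dependence conditions that admit long memory and are shown to be sharp. For short memory, the studentized estimator is asymptotically normal uniformly in the process and the order, and the resulting test detects deviations of smaller order than $N^{-1/2}$.
\end{abstract}

\section{Introduction}

A moving average (MA) model is usually fitted as an approximation, and one would like to know how much of the dependence of a stationary series $(X_k)_{k\in\mathbb Z}$ it captures. Let $f$ be the spectral density, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2([-\pi,\pi])$, and let $P_q$ be the orthogonal projection onto the cosine polynomials of degree at most $q$. \citet{DK} proposed the coefficient
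\[
 R_q^2=\frac{\|P_qf\|^2}{\|f\|^2}\in(0,1],\qquad q\ge0,
\]
which equals one exactly for MA($q$) spectral densities. Their estimator $\hat R^2_{N,q}$ uses products of neighbouring periodogram ordinates, as in \citet{DKV}. For Gaussian linear processes whose coefficients satisfy $\sum_j|j||\psi_j|<\infty$, their main theorem states that $\sqrt N(\hat R^2_{N,q}-R_q^2)$ has a centered normal limit with variance
\begin{equation}\label{old}
 \sigma_q^2=\frac{4\pi}{\|f\|^4}\Big(4\|P_qf-R_q^2f\|_{f^2}^2+(R_q^2)^2\|f^2\|^2\Big),\qquad \|g\|_{f^2}\coloneqq\|gf\|.
\end{equation}
They also sketch an extension to symmetric innovations with eight moments.

Several earlier results bear on this problem. The integrated squared periodogram is studied by \citet{DC}, and sums of a growing number of squared sample autocorrelations by \citet{Hong}, \citet{Shao} and \citet{XW}; these papers assume at least four moments. For a fixed number of sample autocorrelations two moments suffice, because the sample variance of the innovations cancels \citep{AW,HH}. For Gaussian processes with smooth spectral density, efficient estimators of nonlinear spectral functionals are given by \citet{Lud} and \citet{Gin}. That theory suggests that the second term in \eqref{old} is avoidable.

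In this paper we remove that term and weaken the assumptions at the same time. Theorem~\ref{thm1} requires only finite variance and $\sum_j|j|^{3/4}\psi_j^2<\infty$, or four moments and two conditions on $f$ alone. The spectral density may be unbounded. Proposition~\ref{prop1} shows that the variance and the dependence conditions are optimal. For short memory, Theorem~\ref{thm2} gives one studentized limit law that holds uniformly under the MA($q$) hypothesis, near it and away from it. Our estimator multiplies estimates from the two halves of the sample. This device is familiar for quadratic functionals \citep{BR}, and \citet{BZ} use such products for independent Gaussian replicates of a series. Here the halves are dependent and the statistic is quartic in variables that may have only two moments, which is the main difficulty. Section~\ref{main} contains the results, and the appendix contains the proofs.

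\section{Main results}\label{main}

We observe $X_1,\dots,X_N$ from the real linear process
\[
 X_k=\sum_{j\in\mathbb Z}\psi_j\varepsilon_{k-j},\qquad 0<\sum_{j\in\mathbb Z}\psi_j^2<\infty,
\]
where the $\varepsilon_k$ are i.i.d.\ with mean zero and variance one. The autocovariances are denoted by $\gamma_h$. We assume \emph{one} of the following conditions.
\begin{itemize}
\item[(A)] $\sum_j|j|^{3/4}\psi_j^2<\infty$.
\item[(B)] $\E\varepsilon_0^4<\infty$, $\int_{-\pi}^\pi f^4<\infty$, and $\sum_{h>k}\gamma_h^2=o(k^{-1/2})$ as $k\to\infty$.
\end{itemize}
Each is weaker than the assumptions of \citet{DK}. Condition (A) implies the two requirements on $f$ in (B); see Section~\ref{A1}.

\begin{example}\label{ex1}
A stationary, invertible FARIMA process with memory parameter $d>0$ has $|\psi_j|\asymp j^{d-1}$ as $j\to\infty$, and $f(\lambda)\asymp|\lambda|^{-2d}$. Hence (A) holds if and only if $d<1/8$. For $1/8\le d<1/4$, the coefficient $R_q^2$ is still defined, but $\int f^4=\infty$.
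\end{example}

\subsection{Asymptotic limiting distribution}

Let $n=\lfloor N/2\rfloor$, $B_1=\{1,\dots,n\}$ and $B_2=\{n+1,\dots,2n\}$. For a lag $m=m_N<n$ and $i=1,2$, put
\[
 \hat f_i(\lambda)=\frac1{2\pi}\sum_{|h|\le m}\hat\gamma_{i,h}\cos(h\lambda),\qquad
 \hat\gamma_{i,h}=\frac1{n-|h|}\sum_{t,\,t+h\in B_i}X_tX_{t+h}.
\]
With $\hat f=(\hat f_1+\hat f_2)/2$ and $m_0=\lfloor\sqrt m\rfloor$, we define the estimator and an estimator of its variance by
\[
 \tR\coloneqq\frac{\langle P_q\hat f_1,\hat f_2\rangle}{\langle\hat f_1,\hat f_2\rangle},\qquad
 \hat\tau_q^2\coloneqq\frac{16\pi\,\big\|(P_q\hat f-\tR\hat f)\,P_{m_0}\hat f\big\|^2}{\langle\hat f_1,\hat f_2\rangle^2}.
\]
Ratios with vanishing denominator are set to zero. The lag has to satisfy
\begin{equation}\label{lag}
 m\to\infty,\qquad m/N\to0,\qquad \sqrt N\sum_{h>m}\gamma_h^2\to0.
\end{equation}
Under (A) or (B), this holds whenever $m/N\to0$ slowly enough, at a speed that may depend on $f$. The single choice $m=\lfloor N/\log N\rfloor$ works as soon as $\sum_{h>k}\gamma_h^2=O(k^{-1/2-\delta})$ for some $\delta>0$. It covers all processes of \citet{DK}, and Example~\ref{ex1} with $d<1/8$.

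\begin{theorem}\label{thm1}
Assume {\rm(A)} or {\rm(B)}, and \eqref{lag}. For each $q\ge0$,
\[
 \sqrt N\big(\tR-R_q^2\big)\stackrel d\longrightarrow\mathcal N(0,\tau_q^2),\qquad
 \tau_q^2=\frac{16\pi}{\|f\|^4}\,\|P_qf-R_q^2f\|_{f^2}^2,
\]
and $\hat\tau_q^2\to\tau_q^2$ in probability.
\end{theorem}

Since $\|f\|^4\le2\pi\|f^2\|^2$, we always have $\tau_q^2\le\sigma_q^2-2(R_q^2)^2<\sigma_q^2$. The relative gain is large when the fit is good. For the AR(1) process with coefficient $0.45$ considered by \citet{DK}, the formulas give $\sigma_2^2\approx5.59$ and $\tau_2^2\approx0.19$. The next result shows that the variance cannot be lowered, that $\int f^4<\infty$ cannot be dropped, and that $o(k^{-1/2})$ cannot be replaced by $O(k^{-1/2})$.

\begin{proposition}\label{prop1}
Let the innovations be Gaussian, fix $q\ge0$, and let $(S_N)$ be any sequence of estimators.
\begin{itemize}
\item[\rm(a)] Let $\|f\|<\infty$ and $\int\log f>-\infty$. Suppose that for every cosine polynomial $k$ and all sufficiently small $|t|$, the variable $\sqrt N(S_N-R_q^2(f_t))$ has a centered normal limit under $f_t=(1+tk/2)^2f$, whose variance is continuous at $t=0$. Then the limiting variance under $f$ is at least $\tau_q^2$. If $\int f^4=\infty$, no such estimators exist.
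\item[\rm(b)] There is a continuous $f>0$ with $\sum_{h>k}\gamma_h^2=O(k^{-1/2})$ under which $\sqrt N(S_N-R_q^2)$ has no centered normal limit, degenerate or not.
\end{itemize}
\end{proposition}

The perturbations in (a) preserve (A), (B) and the assumptions of \citet{DK}. By (a) and Example~\ref{ex1} with $d=1/8$, the exponent $3/4$ in (A) is sharp. The efficiency statement concerns the Gaussian model; we make no such claim for other innovation laws.

\begin{remark}\label{rem1}
A new estimator is needed to reach finite variance. If the $X_k$ are i.i.d.\ and symmetric with $\Prob(|X_0|>x)\sim cx^{-a}$ and $2<a<8/3$, then $\sqrt N(\hat R^2_{N,0}-R_0^2)$ is not tight. This is proved in Section~\ref{A5}.
\end{remark}

If $R_q^2=1$, then $\tau_q^2=0$ and a second-order term determines the limit. The estimator $\hat\tau_q^2$ turns out to contain the variance of this term with the correct constant. Fix the law of $\varepsilon_0$, still with no assumption beyond finite variance, and let
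\[
 \mathcal F(\beta,K)=\Big\{\psi:\ \sum_j(1+|j|)^{2\beta}\psi_j^2\le K,\ \ f\ge1/K\Big\}.
\]

\begin{theorem}\label{thm2}
Let $\beta>1/2$, $m/N\to0$ and $m/N^{2/(4\beta+1)}\to\infty$.
\begin{itemize}
\item[\rm(a)] With $\Phi$ the standard normal distribution function,
\[
 \sup_{\psi\in\mathcal F(\beta,K)}\ \max_{0\le q\le m/2}\ \sup_{x\in\mathbb R}\,
 \bigg|\Prob\bigg(\frac{\sqrt N(\tR-R_q^2)}{\hat\tau_q}\le x\bigg)-\Phi(x)\bigg|\longrightarrow0.
\]
\item[\rm(b)] For fixed $q$ and fixed $\psi$ with $\sum_j|j|^{2\beta}\psi_j^2<\infty$, the same normal limit holds even if $f$ has zeros. If $R_q^2=1$, then
\[
 \frac N{\sqrt m}\big(\tR-1\big)\stackrel d\longrightarrow\mathcal N\big(0,\,32\pi\|f^2\|^2/\|f\|^4\big).
\]
\end{itemize}
In both cases $\hat\tau_q^2=\Op(1-R_q^2+m/N)$, and in {\rm(a)} this bound is uniform.
\end{theorem}

Let $z_\alpha=\Phi^{-1}(\alpha)$. The interval $\tR\pm z_{1-\alpha/2}\hat\tau_q/\sqrt N$ thus has asymptotic coverage $1-\alpha$ uniformly, and its length is $\Op\big(\sqrt{(1-R_q^2)/N}+\sqrt m/N\big)$.

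\subsection{Testing the MA($q$) hypothesis}

For $\alpha\in(0,1/2)$, we reject $H_0:R_q^2=1$ if
\begin{equation}\label{test}
 1-\tR>z_{1-\alpha}\,\hat\tau_q/\sqrt N.
\end{equation}

\begin{corollary}\label{cor1}
Let $m$ be as in Theorem~\ref{thm2}. Let $\psi\in\mathcal F(\beta,K)$ and $q\le m/2$ depend on $N$, or let both be fixed as in part {\rm(b)}. The probability of \eqref{test} tends to $\alpha$ if $R_q^2=1$, and to one if $N(1-R_q^2)/\sqrt m\to\infty$.
\end{corollary}

With a suitable $m$, the test therefore detects deviations $1-R_q^2$ of any prescribed order larger than $N^{-4\beta/(4\beta+1)}$. This is the rate familiar from minimax testing of Gaussian white noise against Sobolev alternatives \citep{Erm,BZ}. The summability condition of \citet{DK} allows $\beta=1$, which gives $N^{-4/5}$, whereas the critical value of their test has order $N^{-1/2}$.

\subsection{Order estimation}

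Following \citet{DK}, we consider $q_\nu^*=\min\{q\ge0:R_q^2\ge\nu\}$ and estimate it by
\[
 \tilde q_{\nu,\alpha}=\min\big\{q\ge0:\ \tR\ge\nu-z_{1-\alpha}\hat\tau_q/\sqrt N\big\}.
\]
Overestimation is now controlled even if $\nu$ tends to one and the target order diverges.

\begin{proposition}\label{prop2}
Under the assumptions of Theorem~\ref{thm1} and for fixed $\nu\in(0,1)$, we have $\Prob(\tilde q_{\nu,\alpha}<q_\nu^*)\to0$, and $\Prob(\tilde q_{\nu,\alpha}=q_\nu^*)\to1$ if $R^2_{q_\nu^*}>\nu$. Under those of Theorem~\ref{thm2}, $\Prob(\tilde q_{\nu,\alpha}>q_\nu^*)\le\alpha+o(1)$ uniformly over $\psi\in\mathcal F(\beta,K)$ and all $\nu$ with $q_\nu^*\le m/2$.
\end{proposition}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm1}}\label{A1}

For a real sequence $x=(x_h)_{h\in\mathbb Z}$, let $|x|_p$ be the norm of its \emph{Fourier series} in $L^p(\mathrm d\lambda/2\pi)$. Thus $|x|_2$ is the $\ell^2$-norm, with inner product $(x,y)$. Put $|x|_{(s)}^2=\sum_h(1+|h|)^{2s}x_h^2$. We write $xy$ for the pointwise product, $\cC_xy=x*y$ for convolution, and
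\[
 (x\circ y)_h=\tfrac12\sum_t(x_{t+h}+x_{t-h})y_t .
\]
Then $\gamma=\psi\circ\psi$, and $(g,x\circ y)=(x,g*y)$ for even $g$. Further, $\one_k$ is the indicator of $\{|h|\le k\}$, $\delta_h$ is the $h$th unit vector, $\Pi_I$ is multiplication by the indicator $\one_I$ of a set $I$, and $\|\cdot\|_p$ is the Schatten norm. Constants $C$ do not depend on $N$. We use the following standard facts.
\begin{itemize}
\item[(F1)] H\"older's inequality in the norms $|\cdot|_p$ applies to $(x,y)$, $x*y$ and $x\circ y$. Let $1<p<\infty$ and $|x|_p<\infty$. By M.~Riesz's theorem, $|x-\one_kx|_p\to0$, and $|\Pi_Ix|_p\le C|x|_p$ for all intervals $I$. Hence $|wx|_p\le C|x|_p\sum_h|w_{h+1}-w_h|$ for finitely supported $w$.
\item[(F2)] If $I$ has $k$ elements and $2\le p\le\infty$, then $|\Pi_Ix|_p\le k^{1/2-1/p}|x|_2$, and $\|\Pi_I\cC_x\|_p$ and $\|\cC_x\Pi_I\|_p$ are at most $k^{1/p}|x|_p$. These follow by interpolation between $p=2$ and $p=\infty$ \citep[cf.][]{Avr}.
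\item[(F3)] The Sobolev embedding and product theorems on the circle give $|x|_p\le C|x|_{(1/2-1/p)}$ for $2\le p<\infty$, and $|x\circ y|_{(s+t-1/2)}\le C|x|_{(s)}|y|_{(t)}$ for $s,t<1/2$ with $s+t>0$.
\item[(F4)] Let $A_N$ be finite symmetric matrices with zero diagonal, $\|A_N\|_2=O(1)$ and $\|A_N\|_\infty\to0$. Then $\E\exp(\mathrm it\,\varepsilon^\top A_N\varepsilon)-\exp(-t^2\|A_N\|_2^2)\to0$ for every $t$. For i.i.d.\ variables this needs only finite variance \citep[Theorem~5.2]{dJ}.
\end{itemize}
Under (A), (F3) yields $|\psi|_8<\infty$ and $|\gamma|_{(1/4)}<\infty$. As $|\gamma|_4=|\psi|_8^2$, the two requirements on $f$ in (B) follow, and $|\psi|_8<\infty$ under either condition.

\medskip\noindent{\it Step 1: decomposition.}
Let $L_i=\Pi_{B_i}\cC_\psi$, with columns $a_{i,u}$, $u\in\mathbb Z$, and let $c_i=n^{-1}(L_i\varepsilon)\circ(L_i\varepsilon)$. Its mean is $\bar\gamma_h=(1-|h|/n)_+\gamma_h$. Put $\theta_h=(1-|h|/n)^{-1}$ for $|h|\le m$ and $\theta_h=0$ otherwise. Then $\theta c_i$ is the coefficient sequence of $2\pi\hat f_i$, and $\theta\bar\gamma=\one_m\gamma$. We have
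\begin{equation}\label{dec}
 c_i=\hat s_i\bar\gamma+D_i+\xi_i,
\end{equation}
where $\hat s_i=n^{-1}\sum_{u\in B_i}\varepsilon_u^2=1+\op(1)$ and
\[
 D_i=\sum_u\varepsilon_u^2d_{i,u},\qquad d_{i,u}=\frac{a_{i,u}\circ a_{i,u}-\one_{B_i}(u)\bar\gamma}n,\qquad
 \xi_i=\frac1n\sum_{u\ne v}\varepsilon_u\varepsilon_v\,a_{i,u}\circ a_{i,v}.
\]
Note that $\sum_ud_{i,u}=0$.

For even, finitely supported $g$, the variable $(g,\xi_i)$ is the off-diagonal part of the quadratic form with matrix $A_i(g)=n^{-1}L_i^\top\cC_gL_i$. Its variance is therefore at most $2\|A_i(g)\|_2^2$. By (F2), $\|L_i\|_8\le Cn^{1/8}$, and so $\|A_i(g)\|_2\le n^{-1}\|L_i\|_8^2\|\Pi_{B_i}\cC_g\|_4\le Cn^{-1/2}|g|_4$. Let $A_{i,h}=A_i((\delta_h+\delta_{-h})/2)$ and $M=(\tr A_{i,h}A_{i,k})_{|h|,|k|\le m}$. This matrix does not depend on $i$, and $2M$ dominates the covariance matrix of $\one_m\xi_i$. For a unit vector $x$ with even part $x'$,
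\[
 |(Mx)_h|\le n^{-2}\|L_iL_i^\top\|_4^2\,\|\Pi_{B_i}\cC_{x'}\|_2\le C/n .
\]
Thus each row of $M$ has norm at most $C/n$. In summary, for $k\ge1$,
\begin{equation}\label{xi}
 \E(g,\xi_i)^2\le C|g|_4^2/n,\qquad \E|\one_k\xi_i|_2^2\le Ck/n,\qquad \|M\|_2\le C\sqrt m/n .
\end{equation}

The quantity
\[
 \Delta_n\coloneqq\sum_{u\notin B_i}|a_{i,u}|_2^2=\sum_j\min(|j|,n)\psi_j^2
\]
is always $o(n)$, and it is $o(n^{1/4})$ under (A). In the latter case, (F1) and (F2) give
\begin{equation}\label{cols}
 \sup_u|a_{i,u}|_8\le C,\qquad \sum_{u\notin B_i}|a_{i,u}|_8^2=o(n),\qquad \sum_{u\notin B_i}|a_{i,u}|_{8/3}^2=o(n^{1/2}),
\end{equation}
and in particular $\sum_u|a_{i,u}|_8^2\le Cn$.

\medskip\noindent{\it Step 2: the boundary terms $D_i$.}
We show that
\begin{align}
 \sum_u|d_{i,u}|_{(s)}&=o(n^{s-1/4}),\quad s\in\{-\tfrac14,0,\tfrac14\}, &&\text{under (A)},\label{DA}\\
 \E|D_i|_2^2&=o(n^{-1}) &&\text{under (B)}.\label{DB}
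\end{align}
By stationarity we may take $i=1$. For $u\in B_1$, the sequence $a_{1,u}$ is a shift of $\psi-r_u$, where $r_u=\psi-\Pi_{B_1-u}\psi$ is supported on $|j|\ge k_u\coloneqq\min(u,n+1-u)$. Hence
\begin{equation}\label{du}
 nd_{1,u}=\gamma-\bar\gamma-r_u\circ(2\psi-r_u),\qquad u\in B_1 .
\end{equation}

Assume (A). Dominated convergence and $|\gamma|_{(1/4)}<\infty$ give $|\gamma-\bar\gamma|_{(s)}=o(n^{s-1/4})$. By (F3),
\[
 |r_u\circ(2\psi-r_u)|_{(s)}\le C|r_u|_{(s+1/8)}\le Ck_u^{s-1/4}\,|\psi-\one_{k_u-1}\psi|_{(3/8)} .
\]
The last factor tends to zero as $k_u\to\infty$, so the average over $u\in B_1$ is $o(n^{s-1/4})$. For $u\notin B_1$, the entries of $a_{1,u}\circ a_{1,u}$ are bounded by $|a_{1,u}|_2^2$ and vanish for $|h|\ge n$. These $u$ contribute at most $Cn^{s-1/2}\Delta_n=o(n^{s-1/4})$, which proves \eqref{DA}.

Assume (B). Since $\sum_ud_{1,u}=0$, we have $\E|D_1|_2^2=\Var(\varepsilon_0^2)\sum_u|d_{1,u}|_2^2$. For $u\in B_1$, \eqref{du} and (F1) give $n|d_{1,u}|_2\le|\gamma-\bar\gamma|_2+C|\psi-\one_{k_u-1}\psi|_4$, so these $u$ contribute $o(n^{-1})$. For the others we use an argument from time--frequency analysis \citep[cf.][]{Lieb}. Let $\Psi$ and $\mathcal D$ be the Fourier series of $\psi$ and $\one_{B_1}$. As $u$ varies, the values at $\lambda$ of the Fourier series of $a_{1,u}$ are the Fourier coefficients of $\Psi(\cdot)\mathcal D(\lambda-\cdot)$. The Hausdorff--Young inequality, followed by Young's convolution inequality, yields $\sum_u|a_{1,u}|_8^8\le|\psi|_8^8\,|\one_{B_1}|_{8/7}^8\le Cn$. By H\"older's inequality,
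\[
 n^2\sum_{u\notin B_1}|d_{1,u}|_2^2=\sum_{u\notin B_1}|a_{1,u}|_4^4\le\Delta_n^{2/3}(Cn)^{1/3}=o(n),
\]
which proves \eqref{DB}.

\medskip\noindent{\it Step 3: products involving $D_i$.}
In Steps 3 and 4, $w$ is $\theta^2$ or $(\one_q-R_q^2)\theta^2$. It is even, supported on $|h|\le m$, and of bounded total variation. We abbreviate $a_u=a_{1,u}$ and $b_u=a_{2,u}$. We claim that
\[
 (D_i,w\bar\gamma),\quad (D_1,wD_2),\quad (D_1,w\xi_2),\quad (D_2,w\xi_1)\quad\text{are }\op(n^{-1/2}).
\]
Under (B), this follows from \eqref{xi}, \eqref{DB} and the Cauchy--Schwarz inequality. Under (A), the first two terms are bounded by $C|D_i|_{(-1/4)}|\gamma|_{(1/4)}$ and $C|D_1|_2|D_2|_2$, and \eqref{DA} applies. For the third, let a superscript $u$ indicate that $\varepsilon_u$ is replaced by zero. Then
\[
 (D_1,w\xi_2)=\sum_u\varepsilon_u^2\,(wd_{1,u},\xi_2^u)+\frac2n\sum_u\varepsilon_u^3Z_u,\qquad
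 Z_u=\big(\varepsilon^u,L_2^\top((wd_{1,u})*b_u)\big).
\]
By (F3) and \eqref{DA}, $\sum_u|d_{1,u}|_4\to0$. Independence and \eqref{xi} therefore show that the first sum has absolute mean $o(n^{-1/2})$. Also $Z_u$ is independent of $\varepsilon_u$, and by (F1),
\[
 (\E Z_u^2)^{1/2}\le C|\psi|_8\,|(wd_{1,u})*b_u|_{8/3}\le C|d_{1,u}|_4|b_u|_8 .
\]
By \eqref{cols}, the event $\{\sup_u|\varepsilon_u||b_u|_8\le x\sqrt n\}$ has probability at least $1-C/x^2$. Restricted to this event, the second term has absolute mean at most $Cxn^{-1/2}\sum_u|d_{1,u}|_4=o(n^{-1/2})$. As $x$ is arbitrary, $(D_1,w\xi_2)=\op(n^{-1/2})$. The fourth term is symmetric to the third.

\medskip\noindent{\it Step 4: $U\coloneqq(\xi_1,w\xi_2)=\op(n^{-1/2})$.}
Write $U=\sum_{u\ne v,\,u'\ne v'}G(u,v,u',v')\varepsilon_u\varepsilon_v\varepsilon_{u'}\varepsilon_{v'}$, where
\[
 G(u,v,u',v')=n^{-2}\big(a_u\circ a_v,\,w(b_{u'}\circ b_{v'})\big),\qquad
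 \sum G^2=\sum_{h,k}w_hw_kM_{hk}^2\le Cm/n^2 .
\]
Moment bounds for $U$ are obtained first for finite index sets and then extended by Fatou's lemma.

Assume (A). Sort the terms according to whether $\{u,v\}$ and $\{u',v'\}$ share zero, one or two elements. Independence and the orthogonality of multilinear monomials give
\begin{equation}\label{U}
 \E|U|\le C\frac{\sqrt m}n+C\sum_u\|G(u,\cdot,u,\cdot)\|_2+2\sum_{u,v}|G(u,v,u,v)| .
\end{equation}
Let $W$ be multiplication by $w$, and let $V_{i,u}x=a_{i,u}\circ\Pi_{B_i}x$. By (F2), $\|V_{i,u}\|_8\le n^{1/8}|a_{i,u}|_8$. Hence
\[
 \|G(u,\cdot,u,\cdot)\|_2=n^{-2}\|L_1^\top V_{1,u}^\top WV_{2,u}L_2\|_2\le Cn^{-3/2}|a_u|_8|b_u|_8 .
\]
Splitting at $u=n$ and using \eqref{cols}, we find $\sum_u|a_u|_8|b_u|_8=o(n)$. Next, put $\kappa_u=|a_u|_8|b_u|_{8/3}$ for $u\le n$ and $\kappa_u=|a_u|_{8/3}|b_u|_8$ for $u>n$. Since $2(\frac18+\frac38)=1$, (F1) gives $|G(u,v,u,v)|\le Cn^{-2}\kappa_u\kappa_v$, and \eqref{cols} gives $\sum_u\kappa_u=o(n^{3/4})$. All three terms in \eqref{U} are thus $o(n^{-1/2})$.

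Assume (B). The polynomial $U$ has total degree at most four and degree at most two in each variable. Expand it in products of factors $\varepsilon_u$ or $\varepsilon_u^2-1$ over distinct indices. These products have bounded second moments, products with different index sets are orthogonal, and each index set carries at most $16$ of them. For Gaussian innovations they are all orthogonal, with second moments at least one. So $\E U^2$ is at most a constant times its Gaussian value. For Gaussian polynomials of bounded degree, convergence in probability implies convergence in $L^2$ \citep[Chapter~6]{Jan}. It therefore suffices to prove the claim for Gaussian innovations.

In that case $|(\hat s_i-1)\bar\gamma+D_i|_2=\Op(n^{-1/2})$. By \eqref{dec} and \eqref{xi}, $U=U'+\Op(\sqrt m/n)$ with $U'=(c_1-\bar\gamma,w(c_2-\bar\gamma))$. The product formula for centered Gaussian quadratic forms gives
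\[
 \E U'^2\le C\sum G^2+C\Big\|\sum_hw_hA_{1,h}A_{2,h}\Big\|_2^2+C\Big(\sum_hw_h\tr A_{1,h}A_{2,h}\Big)^2 .
\]
Here $\|A_{1,h}A_{2,h}\|_2\le n^{-2}\|L_1\|_8^2\|L_2\|_8^2\le Cn^{-3/2}$, and
\[
 |\tr A_{1,h}A_{2,h}|\le n^{-2}\|L_1L_2^\top\|_2^2\le n^{-2}\sum_{k=1}^{2n}k\gamma_k^2\le Cn^{-3/2}.
\]
Consequently $\E U'^2\le C(m/n^2+m^2/n^3)=o(n^{-1})$.

\medskip\noindent{\it Step 5: the limit law.}
Steps 1--4 with $w=\theta^2$ give $\hat Q\coloneqq(c_1,\theta^2c_2)\to Q\coloneqq|\gamma|_2^2$ in probability. With $w=(\one_q-R_q^2)\theta^2$ and $g=(\one_q-R_q^2)\gamma$, they give
\[
 \hat Q(\tR-R_q^2)=(c_1,wc_2)=\hat s_1\hat s_2R_q^2\sum_{|h|>m}\gamma_h^2+\hat s_2(\theta g,\xi_1)+\hat s_1(\theta g,\xi_2)+\op(n^{-1/2}).
\]
By \eqref{lag} and \eqref{xi}, this equals $(\theta g,\xi_1+\xi_2)+\op(n^{-1/2})$. No rate for $\hat s_i\to1$ is needed.

Let $e_{i,h}=n^{-1}\sum_{t,\,t+h\in B_i}\varepsilon_t\varepsilon_{t+h}$ for $h\ne0$, let $e_{i,0}=0$, and put $\zeta_i=\gamma*e_i$. Then $\zeta_1$ and $\zeta_2$ are independent, and $\zeta_i$ arises from $\xi_i$ when $L_i$ is replaced by $\tilde L_i=\cC_\psi\Pi_{B_i}$. We have $\|L_i-\tilde L_i\|_2^2=2\Delta_n$, and by (F2),
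\begin{equation}\label{zeta}
 \big(\E(\xi_{i,h}-\zeta_{i,h})^2\big)^{1/2}\le Cn^{-1+1/r}|\psi|_r\,\|L_i-\tilde L_i\|_p,\qquad 1/p+1/r=1/2 .
\end{equation}
For $p=r=4$ the right-hand side is $o(n^{-1/2})$, because $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$.

Fix $k$ and put $y=(\one_kg)*\gamma$. Then $\sqrt n(\one_kg,\xi_1+\xi_2)=\sqrt n(y,e_1+e_2)+\op(1)$. By (F2), the matrix of the last quadratic form has operator norm at most $Cn^{-1/4}|y|_4$. So (F4) gives the limit $\mathcal N(0,4\sum_{h\ne0}y_h^2)$. By (F1), $\theta g\to g$ as $N\to\infty$ and $\one_kg\to g$ as $k\to\infty$, both in $|\cdot|_4$. Hence \eqref{xi} allows us to let $k\to\infty$. Since $(g*\gamma)_0=(g,\gamma)=0$ and $N/n\to2$,
\[
 \sqrt N(\tR-R_q^2)\stackrel d\longrightarrow\mathcal N\big(0,\,8|g*\gamma|_2^2/Q^2\big).
\]
This variance is $\tau_q^2$, as $Q=2\pi\|f\|^2$ and $|g*\gamma|_2^2=(2\pi)^3\|P_qf-R_q^2f\|_{f^2}^2$.

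\medskip\noindent{\it Step 6: the variance estimator.}
Let $c,\hat s,D,\xi$ denote averages over $i=1,2$. Then
\begin{equation}\label{tau}
 \hat\tau_q^2=8|\hat g*\check\gamma|_2^2/\hat Q^2,\qquad \hat g=(\one_q-\tR)\theta c,\qquad \check\gamma=\one_{m_0}\theta c .
\end{equation}
Under either condition, Step 2, (F2) and (F3) give $|D|_2=\op(n^{-1/4})$ and $|D|_4=\op(1)$. As $m_0=o(\sqrt n)$,
\begin{equation}\label{sup}
 |\check\gamma-\hat s\one_{m_0}\gamma|_\infty\le C\sqrt{m_0}\,|\one_{m_0}(D+\xi)|_2=\op(1).
\end{equation}
Thus $\check\gamma\to\gamma$ and $\hat g+\tR\theta\xi\to g$ in $|\cdot|_4$, in probability. It remains to see that $|(\theta\xi)*\check\gamma|_2=\op(1)$. This follows from \eqref{sup}, $|\theta\xi|_2=\op(1)$ and
\[
 \E|(\theta\xi_i)*(\one_{m_0}\gamma)|_2^2\le C\|M\|_2\,\|\cC_{\one_{m_0}\gamma}\Pi_{[-m,m]}\|_4^2\le Cm/n .
\]
The proof is complete.\hfill\qed

\subsection{Proof of Proposition \ref{prop1}}

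(a) Let $\Gamma(g)$ be the $N\times N$ matrix with entries $\int g(\lambda)\mathrm e^{\mathrm i(j-l)\lambda}\,\mathrm d\lambda$, and put $k_t=\partial_t\log f_t$. The Fisher information of the sample is $J_N(t)=\frac12\tr\big[(\Gamma(f_t)^{-1}\Gamma(k_tf_t))^2\big]$. The matrix being squared represents the compression of multiplication by $k_t$ to the polynomials in $\mathrm e^{\mathrm i\lambda}$ of degree less than $N$ in $L^2(f_t)$. The square of this compression is dominated by the compression of $k_t^2$. Since $k_t^2f_t=k^2f$ and $f_t\ge(1-C|t|)f$, we get for small $|t|$
\[
 J_N(t)\le\frac{1+C|t|}2\tr\big[\Gamma(f)^{-1}\Gamma(k^2f)\big]=\frac{1+C|t|}2\sum_{j<N}\int k^2|\varphi_j|^2f ,
\]
where the $\varphi_j$ are the orthonormal polynomials of $f$. As $\int\log f>-\infty$, Szeg\H{o}'s theorem gives $|\varphi_j|^2f\to1/(2\pi)$ in $L^1$ \citep[Section~2.4]{Sim}. Hence $J_N(t)/N\le J+o(1)$ as $N\to\infty$ and $t\to0$, where $J=\|k\|^2/(4\pi)$.

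We now use the averaging argument of \citet{Bah}. Let $h_N(t)$ be the bounded Lipschitz distance between the law of $\sqrt N(S_N-R_q^2(f_t))$ under $f_t$ and its limit. By dominated convergence, $h_N\to0$ in $L^1$ near zero. For fixed $a>0$ there are therefore $t_N\to0$ with $h_N(t_N)+h_N(t_N+a/\sqrt N)\to0$. Under these two parameter sequences, $\sqrt N(S_N-R_q^2(f_{t_N}))$ converges to $\mathcal N(0,v)$ and $\mathcal N(a\dot R,v)$, respectively. Here $v$ is the limiting variance under $f$, and
\[
 \dot R=\partial_tR_q^2(f_t)\big|_{t=0}=\frac2{\|f\|^2}\int(P_qf-R_q^2f)fk .
\]
The squared Hellinger distance between the two sample laws is at most $a^2J/4+o(1)$. This distance does not increase under measurable maps and is weakly lower semicontinuous. If $\dot R\ne0$, it follows that
\[
 2-2\exp\big(-a^2\dot R^2/(8v)\big)\le a^2J/4,
\]
where the left-hand side is $2$ for $v=0$. Letting $a\to0$ gives $v\ge\dot R^2/J$. The supremum of $\dot R^2/J$ over $k\neq0$ is $\tau_q^2$. It is infinite if $\int f^4=\infty$, because $R_q^2>0$ and $fP_qf\in L^2$.

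(b) Put $N_i=256^i(q+1)$ for $i\ge1$. Let $\gamma_0=1$ and $\gamma_{\pm N_i}=\vartheta_iN_i^{-1/4}$ with $\vartheta_i\in\{0,1\}$, and let all other $\gamma_h$ vanish. Then $f$ is continuous, $2\pi f\ge1/3$, the tail bound holds, and
\[
 1/R_q^2=1+2\sum_i\vartheta_iN_i^{-1/2}\le17/15 .
\]
Suppose that $\vartheta_1,\dots,\vartheta_{i-1}$ have been chosen. They determine the law of $X_1,\dots,X_{N_i}$, so we can fix a median of $S_{N_i}$. Since $\sum_{j>i}N_j^{-1/2}=N_i^{-1/2}/15$, any two values of $R_q^2$ compatible with $\vartheta_i=0$ and with $\vartheta_i=1$, respectively, differ by at least $N_i^{-1/2}$. Choose $\vartheta_i$ so that all compatible values are at least $N_i^{-1/2}/2$ away from the median. For the resulting $f$, each $\sqrt{N_i}(S_{N_i}-R_q^2)$ has a median of modulus at least $1/2$. This excludes a centered normal limit.\hfill\qed

\subsection{Proof of Theorem \ref{thm2}}

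We argue along an arbitrary sequence of $\psi\in\mathcal F(\beta,K)$ and $q\le m/2$ for (a), and along a constant sequence for (b). In both cases $\sum_j|\psi_j|$, $|\gamma|_{(\beta)}$ and $\Delta_n$ are bounded, the $\ell^1$-tails of $\gamma$ are uniformly small, and $\gamma_0$ is bounded away from zero. So \eqref{xi} and \eqref{zeta} hold with uniform constants. The truncated coefficient $R^2_{q,m}=|\one_q\gamma|_2^2/|\one_m\gamma|_2^2$ is bounded away from zero, and
\begin{equation}\label{bias}
 0\le R^2_{q,m}-R_q^2\le Cm^{-2\beta}=o(\sqrt m/n).
\end{equation}
We now set $w=(\one_q-R^2_{q,m})\theta^2$ and $g=w\bar\gamma$. Then $(g,\bar\gamma)=0$ and $|g|_2^2\le C(1-R_q^2)$. With $W$ again multiplication by $w$, put
\[
 H=\cC_\gamma W\cC_\gamma,\qquad y=g*\gamma,\qquad y_i=He_i,\qquad \mu=\E|y_i|_2^2,\qquad \rho^2=2|y|_2^2+\mu .
\]
Note that $\|H\|_\infty\le C$ and $\|H\|_2^2\le Cm$.

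\medskip\noindent{\it Step 1: $\rho^2\asymp|g|_2^2+m/n$.}
The variables $e_{i,h}$, $h\ge1$, are orthogonal, so
\[
 \mu=\sum_{h=1}^{n-1}\frac{n-h}{n^2}\,|H(\delta_h+\delta_{-h})|_2^2\le Cm/n .
\]
We have $w_h=-R^2_{q,m}+O(m/n)$ for $q<|h|\le m$. Therefore $|H(\delta_h+\delta_{-h})|_2^2=2(R^2_{q,m})^2|\gamma*\gamma|_2^2+o(1)$ uniformly in $q+m_0<h\le m-m_0$, and $\mu\asymp m/n$. The other lags contribute at most $C(q+m_0+m\sum_{j>m_0}\gamma_j^2)/n$. In particular,
\begin{equation}\label{mu}
 n\mu/m\to2|\gamma*\gamma|_2^2\qquad\text{in case (b) with }R_q^2=1 .
\end{equation}

Clearly $|y|_2\le C|g|_2$, and we need the converse. In case (a) it follows from $f\ge1/K$. In case (b) with $R_q^2=1$, we have $g=0$. In case (b) with $R_q^2<1$, we have $|y|_2^2\to Q^2\tau_q^2/8$, and it suffices to show that $\tau_q>0$. Otherwise the continuous function $f$ equals $0$ or $P_qf/R_q^2$ at every point. Then $f-P_qf$ vanishes only where $P_qf$ does, hence at no more than $q$ points of $(0,\pi)$. Some cosine polynomial of degree at most $q$ has the same sign changes as $f-P_qf$, which contradicts their orthogonality.

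\medskip\noindent{\it Step 2: a law of large numbers.}
We show that
\begin{equation}\label{lln}
 |y_i|_2^2=\mu+\op(\rho^2),\qquad (y,y_i)=\op(\rho^2),\qquad (y_1,y_2)=\op(\rho^2).
\end{equation}
The last two variables have second moments $O(\rho^2/n)=o(\rho^4)$. For the first, it suffices to prove $\Var(Z)=o(m/n)$ for $Z=|He_1|_2$.

Suppose first that $\varepsilon_0$ is bounded. Then $Z$ is the maximum of $(Hz,e_1)$ over even unit vectors $z$. Each of these forms is affine in every $\varepsilon_u$, and its gradient has norm at most $Cn^{-1}|Hz|_4|\Pi_{B_1}\varepsilon|_4$. By (F2), $|Hz|_4\le C|W\cC_\gamma z|_4\le Cm^{1/4}$. The Efron--Stein inequality states that $\Var(Z)\le\sum_u\E(Z-Z^{(u)})_+^2$, where $Z^{(u)}$ is computed with $\varepsilon_u$ resampled \citep[Theorem~3.1]{BLM}. Using the maximizing $z$ to bound $Z^{(u)}$ from below, we obtain
\[
 \Var(Z)\le C\sqrt m\,n^{-2}\,\E|\Pi_{B_1}\varepsilon|_4^2\le C\sqrt m/n .
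\]
In general, given $\eta>0$, truncate and standardize $\varepsilon_u$ to get bounded $\varepsilon_u'$ with $\E(\varepsilon_u-\varepsilon_u')^2\le\eta$, and define $Z'$ accordingly. The variables $\varepsilon_u\varepsilon_v-\varepsilon_u'\varepsilon_v'$, $u<v$, are orthogonal with second moments at most $2\eta$. Hence $\E(Z-Z')^2\le C\eta\|H\|_2^2/n\le C\eta m/n$, with $C$ independent of $\eta$. Letting $N\to\infty$ and then $\eta\to0$ proves \eqref{lln}.

\medskip\noindent{\it Step 3: reduction to independent halves.}
Let $\beta'=\min(\beta,3/4)$. For $u\in B_1$, \eqref{du} gives $n|d_{1,u}|_2\le|\gamma-\bar\gamma|_2+C|r_u|_2\le Ck_u^{-\beta'}$. For the other $u$, (F3) gives
\[
 n\sum_{u\notin B_1}|d_{1,u}|_2=\sum_{u\notin B_1}|\Pi_{B_1-u}\psi|_4^2\le C\sum_j\min(|j|,n)(1+|j|)^{1/2}\psi_j^2\le Cn^{3/2-2\beta'} .
\]
Thus $\E|D_i|_2=o(n^{-1/2})$. By \eqref{zeta} with $p=2$ and $r=\infty$, also $\E|\one_m(\xi_i-\zeta_i)|_2^2\le Cm/n^2$. Consequently
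\begin{equation}\label{red}
 |\one_m(c_i-\hat s_i\bar\gamma-\zeta_i)|_2=\op(n^{-1/2}),\qquad |\one_m\zeta_i|_2=\Op(\sqrt{m/n}).
\end{equation}
It follows that $\hat Q=Q+\op(1)$. With $(g,\bar\gamma)=0$ and Step 1, we also obtain
\begin{equation}\label{exp}
 \hat Q(\tR-R^2_{q,m})=(c_1,wc_2)=(y,e_2)+(y+y_2,e_1)+\op(\rho/\sqrt n).
\end{equation}

\medskip\noindent{\it Step 4: the limit law.}
Let $x$ be even and supported on $|h|\le m$. Young's inequality gives $|x*\gamma|_\infty+|x*\gamma|_{(1/2)}\le C\sqrt m\,|x|_2$. Hence the matrix of the quadratic form $(x*\gamma,e_i)$ has operator norm at most $C\sqrt m\,|x|_2/n$, and the variance of the form is
\[
 \frac2n\sum_{h\ne0}\Big(1-\frac{|h|}n\Big)_+(x*\gamma)_h^2=\frac2n\Big(|x*\gamma|_2^2-(x,\gamma)^2+O(m/n)|x|_2^2\Big).
\]
The two forms in \eqref{exp} correspond to $x=g$ and, conditionally on $e_2$, to $x=g+w\zeta_2$. In both cases $|x|_2=\Op(\rho)$. Also $(x,\gamma)=\Op(n^{-1/2})=\op(\rho)$, because $(g,\gamma)=(g,\gamma-\bar\gamma)$ and $(w\zeta_2,\gamma)=((w\gamma)*\gamma,e_2)$. After division by $\rho\sqrt{2/n}$, the operator norms are $\op(1)$. By \eqref{lln}, the variances are then $|y|_2^2/\rho^2+o(1)$ and $(|y|_2^2+\mu)/\rho^2+\op(1)$. The leading terms are deterministic and add up to one. Apply (F4) to the second form conditionally on $e_2$, and then to the first. In view of \eqref{bias},
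\begin{equation}\label{clt}
 \frac{\sqrt N\,Q}{2\rho}\big(\tR-R_q^2\big)\stackrel d\longrightarrow\mathcal N(0,1).
\end{equation}
In case (b) with $R_q^2=1$ we have $\rho^2=\mu$. Then \eqref{mu} gives the stated limit, since $16|\gamma*\gamma|_2^2/Q^2=32\pi\|f^2\|^2/\|f\|^4$.

\medskip\noindent{\it Step 5: studentization.}
By \eqref{bias} and \eqref{clt}, $\tR-R^2_{q,m}=\Op(n^{-1/2})=\op(\rho)$. Moreover $\theta_h\to1$ uniformly in $|h|\le m$. Hence \eqref{red} shows that the sequence $\hat g$ in \eqref{tau} satisfies $|\hat g-g-w(\zeta_1+\zeta_2)/2|_2=\op(\rho)$. The bound \eqref{sup} remains valid and now gives $|\check\gamma-\gamma|_\infty=\op(1)$. By \eqref{lln},
\[
 |\hat g*\check\gamma|_2^2=|y+(y_1+y_2)/2|_2^2+\op(\rho^2)=|y|_2^2+\mu/2+\op(\rho^2)=\rho^2\big(\tfrac12+\op(1)\big).
\]
Thus $\hat\tau_q=(2\rho/Q)(1+\op(1))$. The remaining assertions follow from \eqref{clt}, P\'olya's theorem and $\rho^2\le C(1-R_q^2+m/n)$.\hfill\qed

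\subsection{Proofs of Corollary \ref{cor1} and Proposition \ref{prop2}}

The level of the test follows from Theorem~\ref{thm2}. If $N(1-R_q^2)/\sqrt m\to\infty$, the same theorem shows that $\hat\tau_q/\sqrt N$ and $\tR-R_q^2$ are both $\Op\big(\sqrt{(1-R_q^2)/N}+\sqrt m/N\big)=\op(1-R_q^2)$. So \eqref{test} holds with probability tending to one.

By Theorem~\ref{thm1}, $\tR+z_{1-\alpha}\hat\tau_q/\sqrt N\to R_q^2$ in probability for each of the finitely many $q\le q_\nu^*$. This gives the first two assertions of Proposition~\ref{prop2}. Finally, $\tilde q_{\nu,\alpha}>q_\nu^*$ implies $\sqrt N(\tR-R_q^2)<-z_{1-\alpha}\hat\tau_q$ at $q=q_\nu^*$, and Theorem~\ref{thm2}(a) applies.\hfill\qed

\subsection{Proof of the claim in Remark \ref{rem1}}\label{A5}

Let $N$ be even, $\omega_j=2\pi j/N$ and $I_j=N^{-1}|\sum_{t=1}^NX_t\mathrm e^{-\mathrm it\omega_j}|^2$. Let $\tilde c_h=N^{-1}\sum_{t=1}^NX_tX_{t+h}$, with indices taken modulo $N$. By the discrete Parseval identity, the estimator of \citet{DK} is
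\[
 \hat R^2_{N,0}=\frac{\big(\frac2N\sum_{j=1}^{N/2}I_j\big)^2}{\frac2N\sum_{j=1}^{N/2}I_jI_{j-1}}=\frac{\tilde c_0^2+\Op(1/N)}{\tilde c_0^2+T},\qquad T=\sum_{h=1}^{N-1}\tilde c_h^2\cos\omega_h .
\]
Suppose that $\sqrt N(\hat R^2_{N,0}-1)$ is tight. Then so is $\sqrt NT$.

By hypercontractivity and the Paley--Zygmund inequality, a polynomial of degree at most four in independent signs has modulus at least half its $L^2$-norm with probability bounded away from zero. Apply this conditionally on $|X_1|,\dots,|X_N|$. It follows that $\sqrt NT_0$ is tight, where $T_0$ is the conditional mean of $T$. We have $T_0=N^{-2}\sum_{s\ne t}\chi_{st}X_s^2X_t^2$, with $\chi_{st}=\cos\omega_{s-t}$ for $|s-t|\ne N/2$.

Take disjoint sets $E_1,E_2\subset[1,N/6]$ of $\lfloor N/12\rfloor$ integers each, so that $\chi_{st}\ge1/2$ on $E_1\times E_2$. Replace the observations in $E_1$, in $E_2$, or in both by independent copies $X_s'$, and form the mixed difference of the four versions of $T_0$. This shows that $N^{-3/2}\sum_{s\in E_1,t\in E_2}\chi_{st}Y_sY_t$ is tight, where the $Y_s=X_s^2-X_s'^2$ are symmetric. Conditioning on their moduli as before, we find that $N^{-3/2}\max_{E_1}|Y_s|\max_{E_2}|Y_t|$ is tight. But each maximum has exact order $N^{2/a}$ in probability, and $4/a>3/2$. This is a contradiction.\hfill\qed

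\end{document}
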